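# Stochastic Optimization of Utility-based Shortfall Risk from Unpaired Values and Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient estimators for utility-based shortfall risk (UBSR) weight each sampled gradient by a function of the cost observed in the same scenario. We ask what can be achieved when costs and gradients can both be sampled, but never from the same scenario. For a risk-neutral objective this restriction is harmless. For every non-affine smooth loss function with slope bounded away from zero, we determine the minimax rates with $N$ unpaired samples in dimension $d$, up to constant factors. The rate is $\min\{d/\sqrt N,\,N^{-1/4}\}$, both for the mean-squared error of gradient estimation and for the excess risk of a strongly convex objective. For a non-convex objective in high dimension, the rate for the squared gradient norm is $N^{-1/5}$. Unpaired samples therefore give dimension-free guarantees, although neither kind of sample does so alone. The lower bounds rest on a family of smooth random functions whose gradients have the same distribution at every point, but whose risk minimizers differ.

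## 1 Introduction

Utility-based shortfall risk [2] is the amount of cash that brings the expected loss of a position down to a given threshold. Let $f(\theta,\xi)$ be the cost of a decision $\theta\in\mathbb R^d$ in a random scenario $\xi$, and let $h(\theta)$ be its UBSR for a loss function $l$. Gupte, Prashanth and Bhat [1] minimize $h$ by a stochastic gradient (SG) method built on the formula
$$
\nabla h(\theta)=\frac{\mathbb E\big[l'(f(\theta,\xi)-h(\theta))\,\nabla f(\theta,\xi)\big]}{\mathbb E\big[l'(f(\theta,\xi)-h(\theta))\big]}. \tag{1}
$$
In their online model the scenario is never observed. The learner submits $\theta$ and receives sampled values and gradients, as a server does in federated learning.

To estimate the numerator of (1), they need a value and a gradient from the *same* scenario. This requirement has no risk-neutral counterpart: the classical stochastic first-order oracle [7] imposes nothing on the joint law of its two outputs. The requirement fails, for example, if cost reports and gradient reports come from separately sampled clients. Formula (1) then involves a dependence that is never observed. How much are the gradient samples still worth?

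**Our contributions.** Write
$$R(N,d)=\min\{d/\sqrt N,\;N^{-1/4}\}.$$

First, we estimate $\nabla h(\theta)$ from $N$ unpaired samples with mean-squared error (MSE) $O(R(N,d))$ (Theorem 3). Although the weights in (1) are unknown, $m$ gradient samples span a subspace within squared distance $O(1/m)$ of $\nabla h(\theta)$. Finite differences in that subspace add an error $O(m/\sqrt N)$.

Second, we prove that $R(N,d)$ is the minimax rate for gradient estimation and for strongly convex optimization, for all $N$ and $d$ (Theorem 8). When $d\le N^{1/4}$, this is the rate for value samples alone, and unlimited gradient samples do not improve it. Above that threshold, the gradient samples remove all further dependence on $d$.

Third, we prove that the dimension-free minimax rate for $\mathbb E|\nabla h(\hat\theta)|^2$ is $N^{-1/5}$ in the non-convex case (Theorem 12).

The table gives the worst-case number of samples, over all dimensions, needed to reach error $\varepsilon$.

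| Samples available | Strongly convex (excess risk) | Non-convex (squared gradient norm) |
|---|---|---|
| Gradients only | unbounded | unbounded |
| Values only | unbounded | unbounded |
| **Both, unpaired** | $\Theta(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-5})$ |
| Both, paired | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-2})$ |

The third row is our main result. The second follows from [8, 9], and the other two are explained in Remarks 9 and 13.

**Related work.** UBSR derivatives are estimated in [3, 4] for a scalar parameter and in [1] for a vector parameter. Reference [5] minimizes UBSR in regression. All of these methods evaluate values and gradients on common scenarios. The SG approach was recently extended to optimized certainty equivalents [6]. We know of no earlier upper or lower bound for unpaired samples.

The best available alternative is to discard the gradients. With noisy values alone, the minimax rate for smooth strongly convex functions is $\min\{1,d/\sqrt N\}$ [8, 9]. The known non-convex bound is $(d^2/N)^{1/3}$ [10]. Higher smoothness does not remove the dimension [11], and it also appears in zeroth-order methods for other risk measures [12, 13]. Weaker dependence on $d$ is known under sparsity [14] or decay of the Hessian spectrum [15]. We assume neither. The lower bounds of [8, 9] do not apply to our model, because their noise is additive and one gradient sample would be exact.

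We borrow several ideas. Finite differences guided by the span of surrogate gradients appear in [16], and random orthogonal directions in [17]. Lemma 2 is a form of Maurey's sampling argument [18]. Our use of the Poincaré inequality follows [10], and confining the signal to a small region follows [8]. The non-convex lower bound uses a chain of hidden directions, as in [19, 20]. The construction in Section 4 was suggested by the isometric bending of Nash [21].

**Organization of the paper.** Section 2 states the model, and Section 3 analyzes the gradient estimator. Section 4 constructs the hard instances. Section 5 proves the minimax rates, and Section 6 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Mutual information and relative entropy are denoted by $I$ and $\mathrm{KL}$. Unnumbered constants $c,C>0$ may change from line to line, and never depend on $N$ or $d$.

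## 2 UBSR with Unpaired Samples

**Assumption 1.** The loss function $l:\mathbb R\to\mathbb R$ is $S$-smooth, and $l'\ge b>0$.

Convexity of $l$ is not required. If $\lambda$ is the risk threshold, replacing $l$ by $l(\cdot+l^{-1}(\lambda))-\lambda$ and $\lambda$ by $0$ changes the UBSR by a constant. We therefore take $\lambda=l(0)=0$.

The UBSR of a square-integrable cost $Y$ is then the unique root $\mathrm{SR}(Y)$ of $t\mapsto\mathbb E\,l(Y-t)$. It is monotone and satisfies $\mathrm{SR}(Y+t)=\mathrm{SR}(Y)+t$, so it is $1$-Lipschitz for the supremum norm. Put
$$h(\theta)=\mathrm{SR}(f(\theta,\xi)),\qquad X_\theta=f(\theta,\xi)-h(\theta).$$
Our $f$ is $-F$ in the notation of [1].

**Assumption 2.** Each $f(\cdot,\xi)$ is $L$-smooth on $\mathbb R^d$, and $f(0,\xi)$ and $\nabla f(0,\xi)$ are square integrable.

**Assumption 3.** For all $\theta$, we have $\|l(X_\theta)\|\le\sigma$ and $\|l'(X_\theta)(\nabla f(\theta,\xi)-\mathbb E\nabla f(\theta,\xi))\|\le M$.

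These conditions allow unbounded random variables. They follow from Assumptions 1–7 of [1] when those are imposed on all of $\mathbb R^d$.

Let $\mathcal P_d$ be the class of instances that satisfy Assumptions 2 and 3 and have $h(0)-\inf h\le\Delta$. Let $\mathcal P_d^\mu$ be the subclass on which $h$ is $\mu$-strongly convex, where $\mu>0$.

An *unpaired algorithm* knows $l$ and the class parameters. It makes adaptive, possibly randomized, queries. Each query names a point $\theta$ and requests either $f(\theta,\xi)$ or $\nabla f(\theta,\xi)$. Each answer uses a fresh independent scenario $\xi$.

Assumption 1 is in force throughout. The next assumption is used only for lower bounds.

**Assumption 4.** The loss $l$ is not affine, $\mu\le1/2$, and $L,\sigma,M,\Delta\ge C_0$, where $C_0$ is a sufficiently large constant depending only on $l$.

Formula (1) is from [1]. We include its proof with the next lemma because we need the dependence of the smoothness constant on $L$ and $M$.

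**Lemma 1.** *Suppose Assumptions 2 and 3 hold, and put $\Lambda=l'(0)+S\sigma/b$. Then (1) holds, and $h$ is $K$-smooth with*
$$K=L+2\Lambda L/b+4SM^2/b^3.$$
*The vector $l'(X_\theta)(\nabla f(\theta,\xi)-\nabla h(\theta))$ has mean zero and $L_2$-norm at most $\tau=M(1+\Lambda/b)$.*

**Proof.** On any bounded set, $|f|$ and $|\nabla f|$ are dominated by one square-integrable variable. Also, $l'$ grows at most linearly. By dominated convergence, $(t,\theta)\mapsto\mathbb E\,l(f(\theta,\xi)-t)$ is continuously differentiable and may be differentiated under the expectation. Its $t$-derivative is at most $-b$, so the implicit function theorem gives (1).

Since $|x|\le|l(x)|/b$, we have $\|l'(X_\theta)\|\le\Lambda$. Put $f_0=f-\mathbb Ef$ and $h_0=h-\mathbb Ef$, so that $X_\theta=f_0-h_0$. Then $\nabla h_0=A/B$, where
$$A=\mathbb E[l'(X_\theta)\nabla f_0],\qquad B=\mathbb E\,l'(X_\theta)\ge b.$$
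Assumption 3 gives $\|\nabla f_0\|\le M/b$ and $|\nabla h_0|\le M/b$. The last claim now follows from (1) and the triangle inequality.

These bounds also give $\|X_\theta-X_{\theta'}\|\le 2(M/b)|\theta-\theta'|$. As $f_0$ is $2L$-smooth, the Cauchy–Schwarz inequality shows that $A$ is $(2SM^2/b^2+2\Lambda L)$-Lipschitz and $B$ is $(2SM/b)$-Lipschitz. Using $|A/B|\le M/b$, we find that $A/B$ is $(4SM^2/b^3+2\Lambda L/b)$-Lipschitz. Finally, $\mathbb Ef$ is $L$-smooth. $\square$

## 3 Estimation of the UBSR Gradient

### 3.1 Algorithm for gradient estimation

Given $s$ value samples $f_1,\dots,f_s$ at $\theta$, let $\hat h_s(\theta)$ be the root of $t\mapsto s^{-1}\sum_i l(f_i-t)$. This function has slope at most $-b$. At $t=h(\theta)$ it has mean zero and variance at most $\sigma^2/s$. Hence, as in [1, Section 3.1],
$$\|\hat h_s(\theta)-h(\theta)\|\le \frac{\sigma}{b\sqrt s}. \tag{2}$$

> **Algorithm 1 (finite differences in a sampled span).** Input: a point $\theta$ and a budget $N\ge3$.
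> 1. Set $m=\min\{d,\lfloor N^{1/4}\rfloor\}$, $s=\lfloor N/(3m)\rfloor$ and $r^2=m/\sqrt N$.
> 2. Draw $m$ gradient samples at $\theta$. Let $\mathcal U$ be an $m$-dimensional subspace containing them.
> 3. Draw a uniformly random orthonormal basis $u_1,\dots,u_m$ of $\mathcal U$.
> 4. Using fresh value samples, return
> $$\hat J=\sum_{i=1}^m\frac{\hat h_s(\theta+ru_i)-\hat h_s(\theta-ru_i)}{2r}\,u_i .$$

Here $s\ge1$, and the number of queries is $m+2ms\le N$. The algorithm does not use the class parameters.

### 3.2 Error bounds for gradient estimation

**Lemma 2.** *Under Assumptions 2 and 3, $\mathbb E\,\mathrm{dist}(\nabla h(\theta),\mathcal U)^2\le\tau^2/(b^2m)$.*

**Proof.** Let $V_i=\nabla f(\theta,\xi_i)$ be the gradient samples. Define the unobserved weights $w_i=l'(f(\theta,\xi_i)-h(\theta))\ge b$. The vector $\sum_i w_iV_i/\sum_i w_i$ lies in $\mathcal U$. Its distance from $\nabla h(\theta)$ is at most
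$$\frac1{bm}\Big|\sum_{i=1}^m w_i\big(V_i-\nabla h(\theta)\big)\Big|.$$
The summands are independent. By Lemma 1, they are centered and have $L_2$-norm at most $\tau$. $\square$

**Theorem 3.** *Under Assumptions 2 and 3, Algorithm 1 satisfies*
$$\mathbb E|\hat J-\nabla h(\theta)|^2\le\Big(\frac{2\tau^2+12\sigma^2}{b^2}+4K^2\Big)R(N,d).$$

**Proof.** Condition on $\mathcal U$, and define
$$\psi(u)=\frac{h(\theta+ru)-h(\theta-ru)}{2r}-\langle\nabla h(\theta),u\rangle .$$
This function is odd, and $|\nabla\psi|\le Kr$ on the unit ball. Each $u_i$ is uniform on the unit sphere of $\mathcal U$. For $m\ge2$, the Poincaré inequality on that sphere states that $\mathrm{Var}\,\psi\le\mathbb E|\nabla\psi|^2/(m-1)$. Hence
$$\mathbb E\,\psi(u_i)^2\le 2K^2r^2/m.$$
For $m=1$, the same bound follows from $|\psi|\le Kr$.

By (2), $\langle\hat J-\nabla h(\theta),u_i\rangle$ differs from $\psi(u_i)$ by at most $\sigma/(br\sqrt s)$ in $L_2$. Since $s\ge N/(6m)$,
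$$\mathbb E|\hat J-\nabla h(\theta)|^2\le\mathbb E\,\mathrm{dist}(\nabla h(\theta),\mathcal U)^2+4K^2r^2+\frac{12\sigma^2m^2}{b^2r^2N}.$$
We have $r^2=m^2/(r^2N)=m/\sqrt N\le R(N,d)$. If $m=d$, the first term vanishes. Otherwise $1/m\le2N^{-1/4}=2R(N,d)$, and Lemma 2 applies. $\square$

## 4 Instances with Identical Gradient Distributions

In this section $l$ is not affine, and all constants depend only on $l$.

We want to hide a unit vector $a\in\mathbb R^k$ in the dependence between values and gradients. Gradient samples must reveal nothing about $a$, and value samples must reveal nothing outside a region of radius about $k^{-1/2}$. Multiplying a random linear function with unit gradient by a cutoff at this radius would produce a Hessian of order $\sqrt k$. We instead rotate two coordinates of the noise through an angle that depends on the query point.

### 4.1 Construction

Fix $k\ge1$. Let $\Gamma=(G,g_1,g_2,g_3)\in\mathbb R^k\times\mathbb R^3$ be uniform on the sphere of radius $\sqrt{k+3}$. Its covariance is the identity. The next lemma is the only place where we use that $l$ is not affine.

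**Lemma 4.** *There are constants $s_0>0$ and $\gamma\in(0,1)$, and a random variable $Z=\zeta+s_0\mathcal N$, with the following properties.*

*(a) The variable $\zeta$ takes two values, and its conditional law given $\Gamma$ depends only on $l$ and $\operatorname{sign}g_2$. The variable $\mathcal N$ is standard normal and independent of $(\zeta,\Gamma)$.*

*(b) $\mathrm{SR}(Z)=0$, and $w=l'(Z)/\mathbb E\,l'(Z)$ satisfies $\mathbb E[w\mid\Gamma]=1+\gamma\operatorname{sign}g_2$.*

**Proof.** Since $l'$ is continuous and not constant, there are $x_-<0<x_+$ with $l'(x_-)\ne l'(x_+)$. Choose $\varpi\in(0,1)$ with $\varpi l(x_+)+(1-\varpi)l(x_-)=0$. Let $\zeta_0$ equal $x_+$ with probability $\varpi$, and $x_-$ otherwise.

Put $t_s=\mathrm{SR}(\zeta_0+s\mathcal N)$. Then $|t_s|\le|\mathbb E\,l(\zeta_0+s\mathcal N)|/b\to0$ as $s\to0$. So, for some $s_0>0$, the numbers $m_\pm=\mathbb E\,l'(x_\pm-t_{s_0}+s_0\mathcal N)$ differ.

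Couple $\zeta_0$ to $\Gamma$ by
$$\mathbb P(\zeta_0=x_+\mid\Gamma)=\varpi+\eta\operatorname{sign}g_2,\qquad \eta=\min\{\varpi,1-\varpi\}\operatorname{sign}(m_+-m_-).$$
The claims hold with $\zeta=\zeta_0-t_{s_0}$ and $\gamma=\eta(m_+-m_-)/\mathbb E\,l'(Z)$. Positivity of $w$ forces $\gamma<1$. $\square$

The scenario will be $\xi=(\Gamma,Z)$. Fix an infinitely differentiable $\alpha:\mathbb R\to[0,\pi/2]$ that equals $0$ on $(-\infty,1/2]$ and $\pi/2$ on $[3/4,\infty)$. For a unit vector $a\in\mathbb R^k$, define
$$E_a=\{\langle G,a\rangle^2+g_1^2+g_2^2\le9\},\qquad g_a=\frac{\langle G,a\rangle+g_1}{\sqrt2},$$
$$\beta_a(t)=\frac{\mathbf 1_{E_a}}{\sqrt2}\int_0^t\big[(\cos\alpha(u)-1)\,g_a+\sin\alpha(u)\,g_2\big]\,du .$$
The function $\beta_a$ vanishes on $(-\infty,1/2]$. On $(-\infty,2]$, it and its first two derivatives are bounded by an absolute constant. Let $\bar g_1$ be $g_1$ clipped to $[-3,3]$.

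**Lemma 5.** *(a) For every $t$, the pair $(G+\beta_a'(t)a,\ \bar g_1+\beta_a'(t))$ has the same law as $(G,\bar g_1)$.*

*(b) For $t\ge3/4$, we have $\mathbb E[w\,(G+\beta_a'(t)a)]=\gamma_ka$, where $\gamma_k\in[\gamma/10,1]$ does not depend on $a$ or $t$.*

**Proof.** (a) The variables $g_a$ and $g_2$ are the coordinates of $\Gamma$ along the orthonormal vectors $(a,1,0,0)/\sqrt2$ and $(0,0,1,0)$. Let $Q$ be the rotation in their plane that replaces $g_a$ by $g_a\cos\alpha(t)+g_2\sin\alpha(t)$. It preserves both the law of $\Gamma$ and the event $E_a$.

Hence the vector equal to $Q\Gamma$ on $E_a$, and to $\Gamma$ elsewhere, has the law of $\Gamma$. Its first two components are $G+\beta_a'(t)a$ and $g_1+\beta_a'(t)$. On $E_a$, both $g_1$ and $g_1+\beta_a'(t)$ lie in $[-3,3]$. Off $E_a$, we have $\beta_a'=0$. In both cases, clipping $g_1+\beta_a'(t)$ gives $\bar g_1+\beta_a'(t)$.

(b) Replace $w$ by $1+\gamma\operatorname{sign}g_2$. The symmetry $(G,g_1)\mapsto-(G,g_1)$ removes the terms in $G$ and $g_a$, leaving
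$$\gamma_k=\gamma\,\mathbb E[|g_2|\mathbf 1_{E_a}]/\sqrt2\le1.$$
A coordinate of $\Gamma$ has fourth moment at most $3$. The product of the squares of two orthogonal coordinates has mean at most $1$. Thus $\mathbb E[g_2^2\mathbf 1_{E_a^c}]\le5/9$, and
$$\mathbb E[|g_2|\mathbf 1_{E_a}]\ge\tfrac13\mathbb E[g_2^2\mathbf 1_{E_a}]\ge\tfrac4{27}>\tfrac{\sqrt2}{10}.\qquad\square$$

Fix an infinitely differentiable $\kappa:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, with $|\kappa'|\le2$. Write points of $\mathbb R^d$ as $p=(y,x)\in\mathbb R^k\times\mathbb R^{d-k}$.

A *window* consists of an affine subspace $\mathcal A\subseteq\{y=0\}$ and a unit vector $a\in\mathbb R^k$, called its *key*. For a window, put
$$\varrho(p)=\mathrm{dist}(p,\mathcal A)\ge|y|,\qquad \omega(p)=\kappa(8\varrho(p)),\qquad O=\{\varrho<1/3\},$$
$$W(p)=\mathbf 1_O(p)\,\big[\bar g_1\,\omega(p)+\beta_a(\langle a,y\rangle+\omega(p))\big].$$
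The *core* of the window is $\{\varrho<1/8\}$.

When $1/4\le\varrho<1/3$, we have $\omega=0$ and $\langle a,y\rangle<1/2$, so the bracket vanishes. Therefore $W$ is infinitely differentiable and is supported in $\{\varrho\le1/4\}$. Its value, gradient and Hessian are bounded by an absolute constant.

Now take $0<\delta\le k^{-1/2}$, $\nu\in(0,1]$, a deterministic $L_D$-smooth function $D$, and finitely many windows with disjoint sets $O_j$. Define an instance by
$$
\begin{aligned}
f(\delta p,\xi)&=Z+\delta^2\big(D(p)-\nu\,\Xi(p)\big),\\
\Xi(p)&=\kappa(\delta|y|)\langle G,y\rangle+g_3+\sum_jW_j(p).
\end{aligned} \tag{3}
$$

### 4.2 Properties of the instances

**Lemma 6.** *There is a constant $C_1\ge1$ such that the following hold for every instance (3).*

*(a) Assumptions 2 and 3 hold with $L=L_D+C_1$ and $\sigma=M=C_1$.*

*(b) We have $h(\delta p)=\delta^2(D(p)-\nu H(p))$, where $\delta^2|H|\le C_1$ and $|\nabla H|\le C_1$. Both $H$ and $\Xi$ are $C_1$-smooth.*

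*(c) In the core of window $j$, we have $\nabla_xH=0$ and $|\nabla_yH-\gamma_ka_j|\le C_1\nu$.*

**Proof.** The map $y\mapsto\kappa(\delta|y|)y$ is bounded by $2/\delta$. Its first derivative is bounded by $C$ and its second by $C\delta$. Also, $|\Gamma|\le2/\delta$, and the $W_j$ have disjoint supports. Hence $\Xi$ is $C$-smooth, and
$$|\Xi|\le C\delta^{-2},\qquad|\nabla\Xi|\le C\delta^{-1},\qquad\sup_{|e|=1}\|\langle e,\nabla\Xi\rangle\|\le C. \tag{4}$$
The last bound uses the identity covariance of $G$.

Define $H$ by $-\nu\delta^2H(p)=\mathrm{SR}(Z-\nu\delta^2\Xi(p))$. The formula for $h$ follows from translation equivariance. Since $\mathrm{SR}(Z)=0$, (4) gives $\delta^2|H|\le C$ and $|X_\theta-Z|\le C\nu$. In particular, $\|l(X_\theta)\|$ and $\|l'(X_\theta)\|$ are at most $C$. The random part of $\nabla f$ is $-\nu\delta\nabla\Xi$, which is bounded by $C\nu$. This proves (a).

The same bounds show that the instance with $D=0$ satisfies Assumptions 2 and 3 with $L,M\le C\nu$ and $\sigma\le C$. Applying Lemma 1 to it, we find that $H$ is $C$-smooth and
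$$\nabla H=\mathbb E[w_\theta\nabla\Xi],\qquad w_\theta=l'(X_\theta)/\mathbb E\,l'(X_\theta).$$
Assumption 1 and $|X_\theta-Z|\le C\nu$ give $\|w_\theta-w\|\le C\nu$. By the last bound in (4) and the Cauchy–Schwarz inequality,
$$|\nabla H|\le C,\qquad|\nabla H-\mathbb E[w\nabla\Xi]|\le C\nu .$$
This proves (b). In the core of window $j$, we have $\nabla_x\Xi=0$ and $\nabla_y\Xi=G+\beta_{a_j}'(\langle a_j,y\rangle+1)a_j$. The argument of $\beta_{a_j}'$ exceeds $7/8$, so Lemma 5(b) gives (c). $\square$

Let $\mathcal C_k=\{-k^{-1/2},k^{-1/2}\}^k$. The *transcript* of an algorithm consists of its random seed, its queries and their answers.

**Lemma 7.** *In (3), fix everything except the key $a$ of one window.*

*(a) At every $\theta$, the law of $\nabla f(\theta,\xi)$ does not depend on $a$.*

*(b) There is a constant $C_2$ with the following property. Let $a$ be uniform on $\mathcal C_k$. If an unpaired algorithm makes at most $n$ value queries and any finite number of gradient queries, then its transcript $\mathcal T$ satisfies*
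$$I(a;\mathcal T)\le C_2\,n\,\delta^4/k.$$

**Proof.** If $p\notin O$, then $f$ does not involve $a$ near $\delta p$. So let $p\in O$, and put $z=\langle a,y\rangle$. Near $p$, the other windows vanish and $\kappa(\delta|y|)=1$.

(a) With $t=z+\omega(p)$,
$$\nabla\Xi(p)=\big(G+\beta_a'(t)a,\,0\big)+\big(\bar g_1+\beta_a'(t)\big)\nabla\omega(p).$$
By Lemma 5(a), this has the law of $(G,0)+\bar g_1\nabla\omega(p)$.

(b) In $\mathbb R^{k+1}$, write $(y,1)=z(a,0)+\sqrt{1+|y|^2-z^2}\,e$, where $e$ is a unit vector orthogonal to $(a,0)$. Put $\eta_1=\langle G,a\rangle$ and $\eta_2=\langle(G,g_3),e\rangle$. Then $\Xi(p)=\Phi(z)$, where
$$\Phi(z)=z\eta_1+\sqrt{1+|y|^2-z^2}\;\eta_2+\bar g_1\omega(p)+\beta_a(z+\omega(p)).$$
The function $\beta_a$ depends on $a$ only through $\eta_1$. By rotation invariance and Lemma 4(a), the law of $(\eta_1,\eta_2,g_1,g_2,\zeta)$ does not depend on $a$. We may therefore couple the values for two keys $a,a'$ so that they share these five variables, and hence share the function $\Phi$.

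Given these variables, both values are normal with variance $s_0^2$. Since $|\Phi'|\le|\eta_1|+|\eta_2|+C$ on $[-|y|,|y|]$, their means differ by at most
$$\delta^2(|\eta_1|+|\eta_2|+C)\,|\langle a-a',y\rangle|.$$
By joint convexity of relative entropy, the divergence between the two value laws is at most $C\delta^4\langle a-a',y\rangle^2$.

Let $a^{(i)}$ be $a$ with coordinate $i$ negated. Then
$$\sum_{i=1}^k\langle a-a^{(i)},y\rangle^2=4|y|^2/k\le1/k.$$
Let $P_a$ be the law of $\mathcal T$ given $a$. Gradient queries and queries outside $O$ contribute no divergence. The chain rule thus gives $\sum_i\mathrm{KL}(P_a\,\|\,P_{a^{(i)}})\le Cn\delta^4/k$. Lemma 14(a) in the appendix completes the proof. $\square$

## 5 UBSR Optimization

Both upper bounds use the following SG algorithm.

> **Algorithm 2 (unpaired SG).** Input: budgets $N_1,\dots,N_n\ge3$. Set $\theta_0=0$. For $i=1,\dots,n$, compute $\hat J_i$ by Algorithm 1 at $\theta_{i-1}$ with budget $N_i$, and set $\theta_i=\theta_{i-1}-\hat J_i/K$.

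Write $e_i=\hat J_i-\nabla h(\theta_{i-1})$. Applying Theorem 3 conditionally on the past gives $\|e_i\|^2\le CR(N_i,d)$. Below, $\inf_{\hat\theta}$ ranges over the outputs of unpaired algorithms with at most $N$ queries.

### 5.1 The strongly-convex case

**Theorem 8.** *Under Assumption 4, for all $d\ge1$ and $N\ge3$,*
$$c\,R(N,d)\le\inf_{\hat\theta}\sup_{\mathcal P_d^\mu}\mathbb E\big[h(\hat\theta)-\min h\big]\le C\,R(N,d).$$
*The same bounds hold for the minimax MSE of estimating the minimizer $\theta_*$, and of estimating $\nabla h(0)$. The upper bounds do not need Assumption 4. The lower bounds hold even if gradient queries are free.*

**Proof.** *Upper bounds.* Gradient estimation is covered by Theorem 3. For optimization, put $q=1-\mu/(2K)$ and $N_i=\lceil3q^{-i}\rceil$. Let $n\ge0$ be the largest integer with $\sum_{i\le n}N_i\le N$. Then $N\le Cq^{-n}$, so for $i\le n$,
$$R(N_i,d)\le R(N,d)\sqrt{N/N_i}\le C\,R(N,d)\,q^{-(n-i)/2}.$$
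An exact gradient step with step size $1/K$ multiplies the distance to $\theta_*$ by at most $\sqrt{1-\mu/K}\le q$. Hence $\|\theta_i-\theta_*\|\le q\|\theta_{i-1}-\theta_*\|+\|e_i\|/K$. Since $|\theta_*|^2\le2\Delta/\mu$,
$$\|\theta_n-\theta_*\|\le q^n\sqrt{2\Delta/\mu}+C\sqrt{R(N,d)}\sum_{i=1}^nq^{3(n-i)/4}\le C\sqrt{R(N,d)}.$$
Finally, $h(\theta_n)-\min h\le\frac K2|\theta_n-\theta_*|^2$.

*Lower bounds.* Choose $c_1\in(0,1]$ with $2C_2c_1^2\le3/4$, and set
$$k=\min\{d,\lfloor N^{1/4}\rfloor\},\qquad\delta^2=\frac{c_1k}{\sqrt N},\qquad\nu=\frac{\gamma}{80C_1}.$$
Then $c_1R(N,d)/2\le\delta^2\le1/k$. Use (3) with $D(p)=|p|^2/2$ and one window, which has $\mathcal A=\{y=0\}$ and a key $a$ uniform on $\mathcal C_k$.

By Lemma 6, both $h$ and every $f(\cdot,\xi)$ are $\frac12$-strongly convex, and $h(0)-\min h\le2C_1$. So the instance lies in $\mathcal P_d^\mu$.

The point $p_a=(\nu\gamma_ka,0)$ is in the core. By Lemma 6(c),
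$$|\nabla(D-\nu H)(p_a)|\le C_1\nu^2\le\nu\gamma_k/8.$$
Strong convexity then gives
$$|\theta_*-\delta p_a|\le\delta\nu\gamma_k/4. \tag{5}$$

By Lemmas 7(b) and 14(b), every estimator $\hat a$ based on the transcript satisfies
$$\mathbb E|\hat a-a|^2\ge1-\|\mathbb E[a\mid\mathcal T]\|^2\ge1-\frac{2C_2N\delta^4}{k^2}\ge\frac14. \tag{6}$$
Apply this to the first $k$ coordinates of $\hat\theta/(\delta\nu\gamma_k)$. With (5), we get $\|\hat\theta-\theta_*\|\ge\delta\nu\gamma_k/4$. Therefore
$$\mathbb E[h(\hat\theta)-\min h]\ge\tfrac14\|\hat\theta-\theta_*\|^2\ge c\,\delta^2\ge c\,R(N,d).$$
These are averages over $a$, so they bound the supremum from below.

Finally, Lemma 6(c) shows that the first $k$ coordinates of $-\nabla h(0)/(\delta\nu\gamma_k)$ form a vector within $1/8$ of $a$. So (6) also gives the bound for estimating $\nabla h(0)$. $\square$

**Remark 9.** Take $k=\delta=1$ in this construction. The two resulting instances have the same gradient law at every point, and by (5) their minimizers are a constant distance apart. No algorithm that uses only gradient samples is therefore consistent, even for $d=1$. If $l$ is affine, then $h=\mathbb Ef$ and ordinary SG attains $O(1/N)$. So, within Assumption 1, pairing is irrelevant exactly when $l$ is affine.

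### 5.2 The non-convex case

We now force an algorithm to learn $k$ keys in succession, at a cost of order $k^4$ each. Assumption 3 bounds the total variance of the gradient, so all keys must share the same noisy block $y$. Once learned, key $a_j$ is stored in a separate block $x_j$, and this opens the next window. The following potential does the storing.

For $0<\epsilon\le1/100$ and a unit vector $a\in\mathbb R^k$, define
$$U_a(x)=\tfrac12|x|^2-\kappa(|x|/6)\int_0^{\langle a,x\rangle}\min\{2(u-\epsilon)^+,1\}\,du,$$
$$B_a=\{x\in\mathbb R^k:|x|\le12,\ \langle a,x\rangle\ge\epsilon\}.$$

**Lemma 10.** *The function $U_a$ is $C$-smooth for an absolute constant $C$. It is at least $-12$, and it equals $|x|^2/2$ outside $B_a$. If $|\nabla U_a(x)|<1$, then either $\nabla U_a(x)=x-a$, or*
$$|x|\le|\nabla U_a(x)|+2\epsilon\quad\text{and}\quad\langle a,\nabla U_a(x)\rangle\le\min\{\langle a,x\rangle,\epsilon\}.$$

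**Proof.** The integral lies in $[0,|x|]$, is $1$-Lipschitz and $2$-smooth, and vanishes when $\langle a,x\rangle\le\epsilon$. This gives the first three claims.

The subtracted term has gradient of norm at most $1+12\cdot\frac26=5$. So $|\nabla U_a(x)|<1$ forces $|x|<6$, where the cutoff equals $1$. Put $z=\langle a,x\rangle$. If $z\ge\epsilon+1/2$, the gradient is $x-a$. Otherwise it is $(x-za)+va$, with $v=\min\{z,2\epsilon-z\}$. In that case $|z|\le|v|+2\epsilon$ and $v\le\min\{z,\epsilon\}$. $\square$

Let $d=k(k+1)$ and $p=(y,x_1,\dots,x_k)$, with every block in $\mathbb R^k$. Given $a_1,\dots,a_k\in\mathcal C_k$, let window $j$ have key $a_j$ and distance function
$$\varrho_j(p)^2=|y|^2+|x_j|^2+\sum_{i<j}|x_i-a_i|^2 .$$
The sets $O_j$ are disjoint: for $i<j$, we have $|x_i|<1/3$ on $O_i$ and $|x_i-a_i|<1/3$ on $O_j$. Use (3) with $\delta^2=1/k$ and
$$D(p)=\tfrac12|y|^2+\sum_{j=1}^kU_{a_j}(x_j)-\nu\sum_{j=1}^k\omega_j(p)\langle y,x_j\rangle. \tag{7}$$

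The terms of the last sum have disjoint supports. That sum is therefore bounded by $1$ in absolute value, and its gradient and Hessian are bounded by an absolute constant $C_3$. Hence $D$ is $C$-smooth, $D(0)=0$ and $D\ge-12k-1$. By Lemma 6, $h(0)-\inf h\le13+2C_1$, and the instance lies in $\mathcal P_d$ under Assumption 4. Fix
$$\nu=\frac{\gamma}{20(C_1+C_3)},\qquad\epsilon=\frac{\nu^2\gamma}{100}.$$
Say that $p$, or the query $\delta p$, *touches* $j$ if $x_j\in B_{a_j}$.

**Lemma 11.** *If $p$ does not touch $k$, then $|\nabla h(\delta p)|>\delta\epsilon$.*

**Proof.** Put $\Psi=D-\nu H$, so that $\nabla h(\delta p)=\delta\nabla\Psi(p)$. Suppose $|\nabla\Psi(p)|\le\epsilon$. By Lemma 6(b),
$$\Big(|y|^2+\sum_j|\nabla U_{a_j}(x_j)|^2\Big)^{1/2}\le\epsilon+\nu(C_1+C_3)\le0.06. \tag{8}$$
Call $j$ *stored* if $\nabla U_{a_j}(x_j)=x_j-a_j$. By (8), $p$ touches every stored index. So $k$ is not stored. Let $j$ be the first index that is not stored. Lemma 10 and (8) give $\varrho_j(p)\le0.06+2\epsilon<1/8$, so $p$ lies in the core of window $j$.

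Put $u=\langle a_j,y\rangle$, $z=\langle a_j,x_j\rangle$ and $v=\langle a_j,\nabla U_{a_j}(x_j)\rangle$. Since $\gamma_k-C_1\nu\ge\gamma/20$, Lemma 6(c) gives
$$\langle a_j,\nabla_{x_j}\Psi\rangle=v-\nu u,\qquad\langle a_j,\nabla_y\Psi\rangle\le u-\nu z-\nu\gamma/20 .$$
Both left sides are at least $-\epsilon$. Adding $\nu$ times the second relation to the first gives
$$-2\epsilon\le v-\nu^2z-5\epsilon .$$
But $v\le\min\{z,\epsilon\}\le\nu^2z+\epsilon$ by Lemma 10. This is a contradiction. $\square$

**Theorem 12.** *For all $N\ge3$ and $d\ge1$,*
$$\inf_{\hat\theta}\sup_{\mathcal P_d}\mathbb E|\nabla h(\hat\theta)|^2\le CN^{-1/5}.$$
*Under Assumption 4, the left side is at least $cN^{-1/5}$ whenever $d\ge CN^{2/5}$.*

**Proof.** *Upper bound.* Run Algorithm 2 with $n=\lfloor N^{1/5}\rfloor$ and $N_i=\lfloor N/n\rfloor$. By $K$-smoothness,
$$h(\theta_i)\le h(\theta_{i-1})-\frac{|\nabla h(\theta_{i-1})|^2}{2K}+\frac{|e_i|^2}{2K}.$$
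Let $\hat\theta$ be uniform on $\theta_0,\dots,\theta_{n-1}$. Summing over $i$ gives
$$\mathbb E|\nabla h(\hat\theta)|^2\le2K\Delta/n+CN_1^{-1/4}\le CN^{-1/5}.$$

*Lower bound.* Draw the keys in (7) independently and uniformly from $\mathcal C_k$. Treat the output as query number $N+1$. Let $n_0=\lfloor c_2k^4\rfloor$, where $c_2\in(0,1]$ satisfies $12\sqrt{2C_2c_2}<\epsilon/8$. Assume that $k$ exceeds a sufficiently large constant and that
$$N+1\le kn_0/2. \tag{9}$$

*Step 1 (a simulated run).* For $j\le k$, define $f^{(j)}$ by replacing $U_{a_i}$ with $|\cdot|^2/2$ for all $i\ge j$, and deleting the windows $i>j$ from both $D$ and $\Xi$. Put $f^{(k+1)}=f$.

The instance $f^{(j)}$ has the form (3). It involves only $a_1,\dots,a_j$, and it involves $a_j$ only as the key of window $j$. Every point of $O_i$ with $i>j$ touches $j$. Hence $f=f^{(j)}$ on the open set of points that touch no index $i\ge j$.

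Run the algorithm with a level counter, starting from $\ell_0=1$. If $\ell_{t-1}\le k$ and query $t$ touches $\ell_{t-1}$, set $\ell_t=\ell_{t-1}+1$. Otherwise set $\ell_t=\ell_{t-1}$. Answer query $t$ using $f^{(\ell_t)}$.

Call the run *lucky* if some query $t$ touches an index greater than $\ell_{t-1}$. If the run is not lucky, query $t$ touches no index $i\ge\ell_t$. The run then coincides with the true run that uses the same seed and scenarios.

*Step 2 (lucky runs are rare).* The event $\{\ell_{t-1}<i\}$, and query $t$ on that event, are determined by $a_1,\dots,a_{i-1}$, the seed and the scenarios. They are therefore independent of $a_i$. For fixed $x$, Hoeffding's inequality gives $\mathbb P(x\in B_{a_i})\le e^{-k\epsilon^2/288}$. By a union bound and (9), the run is lucky with probability at most
$$(N+1)\,k\,e^{-k\epsilon^2/288}\le k^6e^{-k\epsilon^2/288}\le1/4 .$$

*Step 3 (most levels are slow).* Suppose level $j\le k$ is entered at time $t$, with $t=0$ for $j=1$. Call it *fast* if it is left by time $t+n_0$.

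Condition on $a_1,\dots,a_{j-1}$ and on the run through query $t$, excluding its answer. The key $a_j$ is still uniform. Consider the continuation in which the next $n_0$ answers, or all remaining answers if there are fewer, come from $f^{(j)}$. It agrees with the simulated run up to the query at which level $j$ is left. By Lemma 7(b), its transcript $\mathcal T$ satisfies $I(a_j;\mathcal T)\le C_2n_0/k^3$.

Let $J\in\{1,\dots,n_0\}$ be the first index for which query $t+J$ of this continuation touches $j$. Let $\hat x$ be the block $x_j$ of the corresponding point $p$. If there is no such query, set $J=0$ and $\hat x=0$. Then $\hat x$ is a function of $(\mathcal T,J)$, we have $|\hat x|\le12$, and
$$I(a_j;\mathcal T,J)\le I(a_j;\mathcal T)+\log(n_0+1).$$
Lemma 14(b) now gives
$$\epsilon\,\mathbb P(J>0)\le\mathbb E\langle a_j,\hat x\rangle\le12\,\|\mathbb E[a_j\mid\mathcal T,J]\|\le12\sqrt{2C_2c_2+\frac{2\log(n_0+1)}{k}}\le\frac\epsilon8 .$$
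So each level is fast with probability at most $1/8$.

*Step 4 (conclusion).* By (9), reaching level $k+1$ requires at least $k/2$ fast levels. By Markov's inequality, this has probability at most $1/4$. So, with probability at least $1/2$, the run is not lucky and $\ell_{N+1}\le k$. On that event, the output of the true run does not touch $k$. Lemma 11 gives
$$\mathbb E|\nabla h(\hat\theta)|^2\ge\frac{\epsilon^2}{2k}.$$
The requirements on $k$ hold for $k=\lceil CN^{1/5}\rceil$ with $C$ large enough. The construction uses $k(k+1)=O(N^{2/5})$ coordinates, and any further coordinates are left unused. $\square$

**Remark 13.** For comparison, take the paired estimator of [1, Section 4.2] with two independent batches of size $m$. It is the weighted average in the proof of Lemma 2, with $\hat h_m(\theta)$ in place of $h(\theta)$. By (2) and the Lipschitz property of $l'$, its $L_2$ error is at most $(\tau/b)(1+S\sigma/b^2)/\sqrt m$. Using it in Algorithm 2, the arguments above give $O(1/N)$ in the strongly convex case. With $n=\lfloor\sqrt N\rfloor$ steps, they give $O(N^{-1/2})$ in the non-convex case. The slower rates in Theorems 8 and 12 are thus caused by the loss of pairing alone.

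## 6 Conclusions

We determined how fast UBSR can be minimized when values and gradients come from different scenarios. The dimension-free sample complexity is $\Theta(\varepsilon^{-4})$ in the strongly convex case and $\Theta(\varepsilon^{-5})$ in the non-convex case. The optimal algorithms use the gradient samples only through their span, and no other use of them improves these exponents.

Our results do not give the optimal dependence on $L,\sigma,M,\mu$, or the non-convex minimax rate in low dimension. They also leave open the merely convex case, and losses outside Assumption 1, such as the expectile loss.

## Appendix A: Minor technical results

The following facts are standard.

**Lemma 14.** *Let $a$ be uniform on $\mathcal C_k$, and let $Y$ have conditional law $P_a$ given $a$. Then*

*(a) $I(a;Y)\le\frac12\,\mathbb E\sum_{i=1}^k\mathrm{KL}(P_a\,\|\,P_{a^{(i)}})$;*

*(b) $\|\mathbb E[a\mid Y]\|^2\le2I(a;Y)/k$.*

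**Proof.** Let $s_1,\dots,s_k$ be the signs of the coordinates of $a$, and let $s_{-i}$ denote all signs except $s_i$. The signs are independent, so the chain rule gives
$$\sum_iI(s_i;Y)\le I(a;Y)\le\sum_iI(s_i;Y\mid s_{-i}).$$

For (a), we have $I(s_i;Y\mid s_{-i})=\mathbb E\,\mathrm{KL}\big(P_a\,\|\,\tfrac12(P_a+P_{a^{(i)}})\big)$. By convexity, this is at most $\frac12\mathbb E\,\mathrm{KL}(P_a\,\|\,P_{a^{(i)}})$.

For (b), Pinsker's inequality gives $I(s_i;Y)\ge\frac12\|\mathbb E[s_i\mid Y]\|^2$. Sum over $i$ and divide by $k$. $\square$
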